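# PSPACE-Hardness of Approximating Shortest Variable Disjunction Branch-and-Bound Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal T$ be the size of a smallest branch-and-bound tree with variable disjunctions for an infeasible program with $n$ binary variables. Gläser and Pfetsch proved that computing $\mathcal T$ is #P-hard. We show that for every fixed $0<\varepsilon<1$ it is PSPACE-complete even to distinguish $\mathcal T\le 2^{n^\varepsilon}$ from $\mathcal T\ge 2^{(1-\varepsilon)n}$, although $\mathcal T<2^{n+1}$ always holds. The hard instances are pure binary programs that encode CNF formulas with clauses of logarithmic width, so the result also applies to treelike resolution. We then determine where this hardness ends. For constants $0<a,b<1$, distinguishing $\mathcal T\le 2^{n^a}$ from $\mathcal T\ge 2^{n-n^b}$ lies in the polynomial hierarchy if $a+b<1$. If $a+b>1$ and the programs may also contain continuous variables, it is PSPACE-complete.

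**Keywords:** binary program · branch-and-bound proof · hardness of approximation · polynomial space.

## 1 Introduction

The running time of branch-and-bound depends heavily on the choice of branching variables. The natural benchmark for a branching rule is the size $\mathcal T$ of a smallest tree that proves a given program infeasible. With $n$ binary variables, this number lies between $1$ and $2^{n+1}-1$. We ask how hard it is to learn anything about its order of magnitude.

The closest earlier work is by Gläser and Pfetsch [7, 8]. Their main theorem says that computing $\mathcal T$ exactly is #P-hard [7, Theorem 6]. They also prove exponential inapproximability under the assumption $\mathrm P\ne\mathrm{NP}$. They ask for the exact complexity of $\mathcal T$, and whether their main theorem carries over to treelike resolution. For that proof system, Liberatore [14] showed that the size problem with a bound given in binary is coNP-hard as well as NP-hard. PSPACE-hardness is known for related measures: for treelike resolution space [12], and for approximating resolution depth within an additive constant [5].

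In Section 3 we prove that it is PSPACE-complete to distinguish $\mathcal T\le 2^{n^\varepsilon}$ from $\mathcal T\ge 2^{(1-\varepsilon)n}$ for pure binary programs (Theorem 3). The same holds for treelike resolution. Answers to both questions above follow, but the point of the theorem is the size of the gap. A trivial estimate, which ignores everything but $n$, already achieves the best constant in the exponent of the approximation ratio, unless P = PSPACE. An oracle from the polynomial hierarchy PH, such as an integer programming solver, does not help unless PH = PSPACE (Corollary 8).

Section 4 shows that the gap cannot be widened arbitrarily. Within PH one can distinguish $\mathcal T\le 2^s$ from $\mathcal T\ge 2^{n+5-n/(600s)}$ for $1\le s\le n/100$ (Theorem 9). Section 5 matches this trade-off for programs that may also contain continuous variables. For these, distinguishing $\mathcal T\le 2^{n^a}$ from $\mathcal T\ge 2^{n-n^b}$ is in PH if $a+b<1$ and PSPACE-complete if $a+b>1$ (Theorem 13).

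Several tools come from earlier work. The adversary of Lemma 4 imitates an infinite structure, as in Riis's complexity gap theorem [17]. Formulas asserting that a small table contains a proof-like object were used by Atserias and Müller [2]. Lower bounds of the form $2^{(1-\varepsilon)n}$ for treelike resolution go back to Pudlák and Impagliazzo [15]. Other borrowed ideas are credited where they are used.

## 2 Preliminaries

### 2.1 Programs and Branch-and-Bound Proofs

We write $[n]=\{1,\dots,n\}$ and take logarithms to base 2. A *mixed-binary program* is an explicitly given rational system
$$A_1x+A_2x'\le h,\qquad x\in\{0,1\}^n,\quad x'\in\mathbb R^{n'}.$$
It is a *(pure) binary program* if $n'=0$. The letter $n$ always counts the binary variables, and only these are branched on. All programs considered are infeasible.

A *restriction* $\rho$ fixes a set $\operatorname{dom}\rho$ of binary variables and leaves the others *free*. We put $|\rho|=|\operatorname{dom}\rho|$. Two restrictions are *consistent* if they agree on their common domain. A restriction is *infeasible* if the LP relaxation with these fixings is empty. This property is decidable in polynomial time and passes to extensions.

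A *branch-and-bound proof* is a binary tree in which every inner node branches on a free variable and the restriction at every leaf is infeasible. For a program $I$, let $\mathcal T(I)$ be the least number of nodes of such a proof. Infeasible inner nodes can be pruned, so this agrees with the definition in [7]. Writing $\mathcal T(\rho)$ for the value under the fixings $\rho$, we have $\mathcal T(\rho)=1$ for infeasible $\rho$, and otherwise
$$\mathcal T(\rho)=1+\min_{x_i\text{ free}}\big(\mathcal T(\rho,x_i=0)+\mathcal T(\rho,x_i=1)\big).$$
The recursion has depth at most $n$, so $\mathcal T$ is computable in polynomial space.

For a CNF $\varphi$, the binary program $(Q_\varphi)$ of [7] has one constraint
$$\sum_{x_i\in C}x_i+\sum_{\neg x_i\in C}(1-x_i)\ge\tfrac12$$
for each clause $C$. Setting all free variables to $\frac12$ shows that a restriction is infeasible exactly if it falsifies a clause. Hence $\mathcal T(Q_\varphi)$ is the size of a smallest treelike resolution refutation of $\varphi$ [7, Section 4].

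Our lower bounds use the game of [15]. An *adversary* walks down from the root of a proof. At each node it either selects a child or makes an *offer*, in which case it must accept either child.

**Lemma 1.** *If a deterministic adversary can guarantee $q$ offers before an infeasible node is reached, then $\mathcal T(I)\ge 2^q$.*

*Proof.* Resolve the offers by fair coins. The walk ends in a leaf, and each leaf is reached with probability at most $2^{-q}$. □

### 2.2 Gap Problems and Quantified Formulas

To *distinguish* two conditions means to decide which one holds, on inputs that satisfy exactly one of them. Hardness refers to deterministic polynomial time many-one reductions.

We reduce from deciding the truth of
$$\Phi=\mathsf Q_1v_1\cdots\mathsf Q_kv_k\ \psi,$$
where $\mathsf Q_i\in\{\forall,\exists\}$ and $\psi$ is a 3-CNF without repeated clauses. This problem is PSPACE-complete [20]. By adding unused variables we may assume that $k$ exceeds any given constant.

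We also use Stockmeyer's approximate counting theorem in its relativized form.

**Theorem 2 ([19]).** *Let $\mathcal B\in\mathrm{PH}$ and let $p$ be a polynomial. There is a polynomial time algorithm with an oracle from PH that, given $x$, estimates $|\{y\in\{0,1\}^{p(|x|)}:(x,y)\in\mathcal B\}|$ within a factor of 2.*

## 3 PSPACE-Hardness of Approximation

This section proves the main theorem.

**Theorem 3.** *For every fixed $0<\varepsilon<1$, distinguishing $\mathcal T(I)\le 2^{n^\varepsilon}$ from $\mathcal T(I)\ge 2^{(1-\varepsilon)n}$ for pure binary programs $I$ is PSPACE-complete. This holds already for programs $(Q_\varphi)$ in which $\varphi$ is unsatisfiable and has clauses of width $O(\log n)$.*

The formula $\varphi$ will claim that a table with $W$ cells contains a winning strategy for the existential player of $\Phi$. If $\Phi$ is false, reading $O(k^2)$ cells refutes the claim, however large $W$ is. If $\Phi$ is true, the claim survives $\Omega(W)$ reads. We then encode the table so that this many reads require branching on almost all variables.

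### 3.1 Tables

Let $W\ge 6k$ be a power of four, and call the elements of $[W]$ *cells*. A *record* consists of three labels
$$\mathrm{depth}\in\{0,\dots,k\},\qquad\mathrm{index}\in[k],\qquad\mathrm{bit}\in\{0,1\}$$
and four pointers $\mathrm{child}_0,\mathrm{child}_1,\mathrm{head},\mathrm{succ}\in[W]$. Put $\ell=7\log W$ and fix a polynomial time computable map from $\{0,1\}^\ell$ onto the records. We say that a string *encodes* its image.

A *table* assigns a record to each cell. We impose the following rules for all cells $e,e',f,f'$ and all $c\in\{0,1\}$.

- **(R1)** If $e\in[k]$, then $\mathrm{depth}(e)=0$, $\mathrm{index}(e)=e$ and $\mathrm{head}(e)=1$.
- **(R2)** If $\mathrm{depth}(e)=d<k$, $\mathrm{index}(e)=i$ and $f=\mathrm{child}_c(e)$, then $\mathrm{depth}(f)=d+1$ and $\mathrm{index}(f)=i$. Moreover, $\mathrm{bit}(f)=\mathrm{bit}(e)$ if $i\le d$, and $\mathrm{bit}(f)=c$ if $i=d+1$ and $\mathsf Q_i=\forall$.
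- **(R3)** If $\mathrm{head}(e)=\mathrm{head}(e')$, $f=\mathrm{child}_c(e)$ and $f'=\mathrm{child}_c(e')$, then $\mathrm{head}(f)=\mathrm{head}(f')$.
- **(R4)** No set of at most three cells of depth $k$ with a common head falsifies a clause of $\psi$. Here a cell $e$ is read as the assignment $v_{\mathrm{index}(e)}=\mathrm{bit}(e)$.
- **(R5)** $\mathrm{succ}(e)\ne1$, and $\mathrm{succ}(e)\ne\mathrm{succ}(e')$ if $e\neq e'$.

Each instance of a rule inspects the records of at most four cells. A set of at most four cells is a *conflict* if their records violate an instance that inspects no other cell.

**Lemma 4.**

(a) *Every table contains a conflict.*

(b) *If $\Phi$ is false, a conflict can be found in every table by adaptively reading at most $k(k+1)$ cells.*

(c) *If $\Phi$ is true, there is a strategy that supplies records for any $\lfloor W/6\rfloor$ adaptively requested cells without creating a conflict among them.*

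*Proof.* (a) An injective map from $[W]$ to itself takes the value 1, so (R5) is violated.

(b) We read rows $e_{d,1},\dots,e_{d,k}$ of cells for $d=0,\dots,k$. As long as no conflict has appeared, row $d$ will have these properties:

- its cells have depth $d$ and a common head, and $e_{d,i}$ has index $i$;
- $\Phi$ is false after substituting $v_i=\mathrm{bit}(e_{d,i})$ for all $i\le d$.

By (R1), we can start with $e_{0,i}=i$. Given row $d<k$, choose $c$ as follows. If $\mathsf Q_{d+1}=\forall$, let $c$ be a value of $v_{d+1}$ that keeps the formula false. Otherwise both values keep it false, and we take $c=0$. Put $e_{d+1,i}=\mathrm{child}_c(e_{d,i})$. Rules (R2) and (R3) give the properties for row $d+1$. Finally, the bits of row $k$ falsify $\psi$, which violates (R4).

(c) Let $P$ be the set of strings $p$ of length at most $k$ such that $\Phi$ stays true when $p$ is substituted for the first $|p|$ variables. For $p\in P$ define $p^0,p^1\in P$ as follows. If $|p|=k$, both equal $p$. If the next quantifier is universal, then $p^c=pc$. Otherwise both equal one fixed extension of $p$ by a bit that lies in $P$.

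Consider the infinite set $\Omega=P\times[k]\times\mathbb Z_{\ge0}$. Give $(p,i,j)$ depth $|p|$, index $i$ and bit $p_i$, where $p_i=0$ for $i>|p|$. Define its pointers by
$$\mathrm{child}_c=(p^c,i,j),\qquad\mathrm{head}=(p,1,j),\qquad\mathrm{succ}=(p,i,j+1).$$
Let $(\emptyset,i,0)$ play the role of cell $i\in[k]$, where $\emptyset$ is the empty string. Then $\Omega$ satisfies (R1), (R2) and (R5) by construction. Elements with a common head have the same $p$ and $j$, which gives (R3). It also gives (R4), since every $p\in P$ of length $k$ satisfies $\psi$.

The strategy maintains an injection $\pi$ from a subset of $[W]$ to $\Omega$, starting with $\pi(i)=(\emptyset,i,0)$ for $i\in[k]$. When $e$ is requested and $\pi(e)$ is undefined, it maps $e$ to any unused element. It then maps unused cells to those of the four pointers of $\pi(e)$ that are not yet in the image. It answers with the labels of $\pi(e)$ and the preimages of these pointers.

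Each request uses at most five new cells, and $k+5W/6\le W$, so there are enough cells. The rules refer only to labels and to equalities between cells, pointers and the constants $1,\dots,k$. Since $\pi$ is injective, it would map a conflict to a violation in $\Omega$. □

### 3.2 Encoding a Table by a CNF

Fix a power of two $\mu\ge2/\varepsilon$, so that $(1-1/\mu)^2\ge1-\varepsilon$. Let $W$ be the smallest power of four with $W\ge k^{\lceil3/\varepsilon\rceil}$.

We need a $D$-regular bipartite multigraph between the $W$ cells and $W$ *blocks*, with $D$ depending only on $\mu$, such that
$$\text{at most }W/6\text{ cells have no neighbor in any given set of }W/\mu\text{ blocks.}\tag{1}$$
The Margulis graphs are explicit, 8-regular, exist on every square number of vertices, and have nontrivial normalized eigenvalues of absolute value at most $5\sqrt2/8$ [13, Section 8]. Take the bipartite double cover of a constant power whose eigenvalue bound $\lambda$ satisfies $\lambda^2\le1/(6\mu)$. By the expander mixing lemma [13, Lemma 2.5], sets $X$ and $Y$ on opposite sides with no edge between them satisfy $|X||Y|\le\lambda^2W^2$. This gives (1).

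Put $B=2\mu D\ell=O(\log W)$.

**Lemma 5.** *For large $W$, one can compute in time $W^{O(1)}$ a map $\chi\colon\{0,1\}^B\to\{0,1\}^{D\ell}$ that is surjective on every subcube of dimension $B/\mu$.*

*Proof.* Choose the values of $\chi$ independently and uniformly. Each such subcube has $2^{2D\ell}$ points. So the expected number of pairs of a subcube and a value missing on it is at most
$$3^B\,2^{D\ell}\,(1-2^{-D\ell})^{2^{2D\ell}}\le3^B\,2^{D\ell}\exp(-2^{D\ell})<1.$$
Fix the $2^B$ values one at a time without increasing the conditional expectation. Each conditional expectation can be computed exactly in time $2^{O(B)}=W^{O(1)}$. □

Every block receives $B$ variables, so $n=WB$. Applying $\chi$ to a block yields $D$ strings in $\mathbb F_2^\ell$, called *shares*, one for each edge at the block. The record of a cell is the one encoded by the sum of the shares on its $D$ edges. Thus every assignment determines a table. Distributing symbols along the edges of an expander in this way is familiar from coding theory [1].

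For each set $X$ of at most four cells, let $V_X$ consist of all variables of the blocks adjacent to $X$. For each assignment to $V_X$ under which $X$ is a conflict, $\varphi$ contains the clause on $V_X$ that excludes exactly this assignment. The clauses have width at most $4DB=O(\log n)$, and $\varphi$ is computable in polynomial time. By Lemma 4(a), $\varphi$ is unsatisfiable.

**Lemma 6.** *If $\Phi$ is false, then $\mathcal T(Q_\varphi)\le2^{n^\varepsilon}$.*

*Proof.* Follow Lemma 4(b), reading a cell by branching on all free variables of its adjacent blocks. Once a conflict has been read, a clause is falsified. The depth is at most $k(k+1)DB=O(k^2\log k)$. For large $k$ this is at most $k^3-1\le n^\varepsilon-1$. □

**Lemma 7.** *If $\Phi$ is true, then $\mathcal T(Q_\varphi)\ge2^{(1-\varepsilon)n}$.*

*Proof.* In each block, the adversary makes an offer at the first $B-B/\mu$ variables that are branched on. Immediately after the last of these offers is resolved, it *seals* the block. This means that it chooses values for the remaining $B/\mu$ variables, and follows them at later branchings. By Lemma 5, it can give the $D$ shares of the block any values it likes at this moment.

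Call a cell *complete* when all its adjacent blocks are sealed. When sealing a block, the adversary requests from Lemma 4(c) the record of every cell that becomes complete. Each such cell has an edge to the block, and different cells have different edges. So the shares can be chosen to give all these cells the requested records.

Suppose that at most $W-W/\mu$ blocks are sealed. By (1), at most $W/6$ cells are complete, so the requests can be answered and there is no conflict among the complete cells. If all variables in some $V_X$ are fixed, then the blocks adjacent to $X$ are sealed, and $X$ consists of complete cells. Hence no clause is falsified, and the current node is feasible.

The adversary therefore seals $W-W/\mu$ blocks before reaching an infeasible node. This takes at least $(W-W/\mu)(B-B/\mu)\ge(1-\varepsilon)n$ offers, and Lemma 1 applies. □

*Proof (of Theorem 3).* Membership in PSPACE was observed in Section 2.1. Hardness follows from Lemmas 6 and 7, since PSPACE is closed under complement. □

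As in [7], an *$\alpha$-approximation* of $\mathcal T$ is a number between $\mathcal T/\alpha$ and $\alpha\mathcal T$. The number $2^{(n+1)/2}$ is always a $2^{(n+1)/2}$-approximation, so the constant $\frac12$ below is optimal.

**Corollary 8.** *Let $0<\varepsilon<\frac12$.*

(a) *Computing a $2^{(1/2-\varepsilon)n}$-approximation of $\mathcal T$ for pure binary programs is PSPACE-hard under Turing reductions.*

(b) *Unless PH = PSPACE, no deterministic branching rule that is computable in polynomial time from the instance and the path to the current node, even with an oracle from PH, always yields at most $2^{(1-\varepsilon)n}\,\mathcal T(I)$ nodes.*

*Proof.* (a) In the two cases of Theorem 3, the approximation is at most $2^{n/2-\varepsilon n+n^\varepsilon}$ or at least $2^{n/2}$, respectively. These ranges are disjoint for large $n$.

(b) One can check in PH whether a 0/1 string describes a path in the tree built by the rule. By Theorem 2, the size of this tree can be estimated within a factor of 2 with an oracle from PH. This decides the problem of Theorem 3 with $\varepsilon/2$ in place of $\varepsilon$. □

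The bound $2^{n^\varepsilon}$ in Theorem 3 cannot be lowered to $2^{(\log n)^{O(1)}}$ unless all of PSPACE is solvable in quasipolynomial time. This follows from the quasi-automatizability result of Beame and Pitassi [3]; see [7, Section 4].

## 4 Gaps Within the Polynomial Hierarchy

We next show that the two ends of the gap cannot both be pushed to their extremes.

**Theorem 9.** *There is a polynomial time algorithm with an oracle from PH that, given an infeasible mixed-binary program $I$ and an integer $1\le s\le n/100$, accepts if $\mathcal T(I)\le2^s$ and rejects if $\mathcal T(I)\ge2^{n+5-n/(600s)}$.*

We isolate a property of restrictions that can be tested in PH. A small proof forces almost all restrictions to have it. Conversely, if almost all restrictions have it, then some proof is noticeably smaller than the complete tree.

Put $w=4s$. Call a restriction $\rho$ *good* if there is a set $Z$ of its free variables such that

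1. at least $n/12$ free variables lie outside $Z$, and
2. every $x\in\{0,1\}^n$ that extends $\rho$ also extends an infeasible restriction with at most $w$ fixings outside $\operatorname{dom}\rho\cup Z$.

This is a $\Sigma_3^p$ property. Let $q$ be the fraction of the $3^n$ restrictions that are not good. The exceptional set $Z$ plays a role similar to the common decision tree in multi-switching lemmas [11].

**Lemma 10.** *If $\mathcal T(I)\le2^s$, then $q\le2^{1-n/50}$.*

*Proof.* Let $\mathcal L$ be the set of restrictions at the leaves of a smallest proof, so $|\mathcal L|\le2^s$. Choose $\rho$ uniformly at random, and start with $Y=\varnothing$. While $|Y|<n/6$ and some $\tau\in\mathcal L$ consistent with $\rho$ fixes more than $w$ variables outside $Y$, add $\operatorname{dom}\tau$ to $Y$.

Suppose that this ends with $|Y|<n/6$ and that $\rho$ has at least $n/4$ free variables. Then $Z=Y\setminus\operatorname{dom}\rho$ shows that $\rho$ is good, because every $x$ extending $\rho$ extends a member of $\mathcal L$ consistent with $\rho$.

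By Hoeffding's inequality, $\rho$ has fewer than $n/4$ free variables with probability at most $e^{-n/72}\le2^{-n/50}$.

The process takes at most $h=\lfloor n/(6w)\rfloor+1$ steps. If it ends with $|Y|\ge n/6$, then $\rho$ is consistent with all members of some tuple in $\mathcal L^h$ whose domains cover at least $n/6$ variables. For a fixed tuple, each covered variable must avoid one of its three states, so this has probability at most $(2/3)^{n/6}$. The total probability of this event is thus at most
$$2^{sh}(2/3)^{n/6}\le2^{n/24+n/100-0.097n}\le2^{-n/50}.\qquad\square$$

For the converse we use a known consequence of Håstad's switching lemma [10]; see [4] for treelike resolution. We include a proof by Razborov's encoding method [16].

**Lemma 11.** *Let $\mathcal F$ be a family of restrictions of $m$ variables, each with at most $w\ge1$ fixings, such that every point of $\{0,1\}^m$ extends a member. Then there is a branching tree with at most $2^{m+1-m/(12w)}$ leaves in which every leaf extends a member.*

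*Proof.* Order $\mathcal F$, and put $p=1/(5w+1)$ and $\theta=p/(1-p)=1/(5w)$. Select each variable independently with probability $1-p$, and first branch on all selected variables. Then proceed in rounds. At a restriction $\sigma$, take the first $\tau\in\mathcal F$ consistent with $\sigma$. Stop if $\sigma$ extends $\tau$. Otherwise branch on all variables in $\operatorname{dom}\tau\setminus\operatorname{dom}\sigma$.

Let $\omega(\rho)=(1-p)^{|\rho|}p^{m-|\rho|}$. The expected number of leaves is the sum of $\omega(\rho)$ over all pairs consisting of a restriction $\rho$ and a leaf of the rounds started at $\rho$.

Consider such a pair with $j$ rounds. Suppose round $i$ starts at $\sigma_{i-1}$, uses $\tau_i$, and branches on the nonempty set $Y_i$. Define
$$\rho_i=\sigma_{i-1}\cup\tau_i|_{Y_i}\cup\dots\cup\tau_j|_{Y_j},$$
so that $\rho_{j+1}$ is the leaf. Let the word $u_i\in\{0,1,*\}^w$ list the values that the leaf gives to $Y_i$, at the positions of these variables in $\tau_i$, with $*$ elsewhere.

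The data $(\rho_1,u_1,\dots,u_j)$ determine the pair. Indeed, $\rho_i$ extends both $\sigma_{i-1}$ and $\tau_i$, so $\tau_i$ is the first member consistent with $\rho_i$. Then $u_i$ reveals $Y_i$ and $\rho_{i+1}$. At the end, $\rho$ is obtained by freeing all the sets $Y_i$.

We have $\omega(\rho)=\omega(\rho_1)\,\theta^{|Y_1|+\dots+|Y_j|}$, and the weights $\omega$ of all restrictions sum to $(2-p)^m$. No $u_i$ consists only of stars, and $(1+2\theta)^w\le e^{2/5}<\frac32$. So the expected number of leaves is at most
$$(2-p)^m\sum_{j\ge0}\big((1+2\theta)^w-1\big)^j\le2(2-p)^m\le2^{m+1-m/(12w)}.\qquad\square$$

**Lemma 12.** *The program $I$ has a proof with at most $2^n\big(q+2^{1-n/(576s)}\big)$ leaves.*

*Proof.* By averaging over domains, there is a set $V$ of variables such that at most a fraction $q$ of the restrictions with domain $V$ are not good. Branch on all of $V$. Below a restriction that is not good, branch on all remaining variables. This contributes at most $q2^n$ leaves.

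Below a good restriction, branch on all of its set $Z$. At each resulting node $\sigma$, there are $m\ge n/12$ free variables. Apply Lemma 11 to the restrictions $\tau$ of these variables with $|\tau|\le w$ and $\sigma\cup\tau$ infeasible. Its hypothesis is the second condition in the definition of goodness. The good restrictions contribute at most $2^{n+1-n/(144w)}$ leaves in total. □

*Proof (of Theorem 9).* Estimate $q$ within a factor of 2 by Theorem 2, and accept if the estimate is at most $2^{2-n/50}$. By Lemma 10, the algorithm accepts if $\mathcal T(I)\le2^s$. If it accepts, then $q\le2^{3-n/50}$, and Lemma 12 gives
$$\mathcal T(I)<20\cdot2^{n-n/(576s)}<2^{n+5-n/(600s)}.\qquad\square$$

## 5 A Sharp Threshold for Mixed-Binary Programs

With continuous variables available, Theorem 9 is tight up to arbitrarily small powers of $n$ in the exponents.

**Theorem 13.** *Fix $0<a,b<1$. For mixed-binary programs, distinguishing $\mathcal T(I)\le2^{n^a}$ from $\mathcal T(I)\ge2^{n-n^b}$ is in PH if $a+b<1$, and is PSPACE-complete if $a+b>1$.*

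The first part will follow from Theorem 9. For the second, we store the table of Section 3.1 in long, overlapping parities of the binary variables. Continuous variables let us express these parities with polynomially many constraints.

Let $a+b>1$. Fix rationals $\beta,\gamma>0$ and an integer $C\ge2$ with
$$1-a<\beta,\qquad\beta(1+\gamma)<b,\qquad2/C<a+\beta-1.$$
Let $W$ be the smallest power of four with $W\ge k^C$, and let $m$ be the smallest power of two with $m\ge W^{1/\beta}$. The notation $\tilde O$ hides factors polynomial in $\log m$. Note that $\tilde O(W^{1+\gamma})=o(m^b)$.

Put $N=3\ell W$ and $r=\lfloor W/6\rfloor$. A vector $z\in\mathbb F_2^N$ determines a table as follows. Each cell owns $3\ell$ coordinates, viewed as three strings of length $\ell$, and their bitwise majority encodes its record. The next lemma is the stifling argument of Chattopadhyay, Mande, Sanyal and Sherif [6], applied to whole cells.

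**Lemma 14.** *If $\Phi$ is true, one can answer any $r$ adaptive linear queries $\lambda^\top z$ so that the following holds after every answer. The set $Z$ of vectors consistent with the answers is nonempty, and there is no conflict among the cells all of whose coordinates are constant on $Z$.*

*Proof.* We maintain a set of *committed* cells, with records supplied by Lemma 4(c), and an affine subspace $S\subseteq Z$ such that

1. every $z\in S$ gives the committed cells their records, and
2. projecting $S$ to the coordinates of the uncommitted cells is a bijection onto all assignments of these coordinates.

Initially no cell is committed and $S=\mathbb F_2^N$. On $S$, a query $\lambda^\top z$ is an affine function of the uncommitted coordinates. If it is constant, we answer with its value. Otherwise it depends on a coordinate $j$ of an uncommitted cell $e$. We commit $e$, request its record and answer 0. We then add to $S$ the equation $\lambda^\top z=0$, together with equations that set all coordinates of $e$ except $j$ according to three copies of an encoding of the record.

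The equation $\lambda^\top z=0$ determines $z_j$ from the coordinates that remain uncommitted, so the second property persists. The first persists because one coordinate cannot change the majority. By the second property, every cell whose coordinates are constant on $Z$ is committed. At most $r$ cells are committed, so there is no conflict among them. □

We now need a matrix with sparse rows in which all sufficiently large sets of columns have almost full rank. We construct a family containing such a matrix, indexed by a seed $y$ that will become part of the program. We use two explicit constructions of Guruswami, Umans and Vadhan [9].

- **Extractors.** For constant $\alpha>0$, integers $\kappa\le\nu$ and $\xi>0$, there is a polynomial time computable map from $\{0,1\}^\nu\times\{0,1\}^d$, with $d=O(\log\nu+\log(1/\xi))$, to strings of a fixed length at least $(1-\alpha)\kappa$. Its output is within statistical distance $\xi$ of uniform whenever the first argument has min-entropy at least $\kappa$ and the second is independent and uniform.
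- **Expanders.** For constant $\gamma>0$ and $K_1\le N_1$, there is an explicit bipartite graph with $N_1$ left vertices, left degree $D_1=(\log N_1)^{O(1)}$ and at most $D_1^2K_1^{1+\gamma}$ right vertices. Every set $X$ of at most $K_1$ left vertices has at least $\frac34D_1|X|$ neighbors.

Using expanders to obtain locally computable independent bits is due to Siegel [18].

**Lemma 15.** *One can compute in polynomial time numbers $R,t=\tilde O(W^{1+\gamma})$ and an $N\times m$ matrix $A(y)$ of linear forms in $y\in\mathbb F_2^R$ such that*

(a) *each row contains $\tilde O(m/W)$ nonzero forms, each with $\tilde O(1)$ terms, and*

(b) *for some $y^*$, any $t$ columns of $A(y^*)$ have rank greater than $N-r$.*

*Proof.* Put $\delta=r/N=\Theta(1/\log W)$ and $g=2\log m+1$. Split the rows into $G$ groups of size $\Lambda=N/G$, where $G$ is a power of two and $2g/\delta\le\Lambda=\tilde O(1)$. This is possible by taking $W/G$ to be the smallest power of two that is at least $2g/\delta$.

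Apply the extractor with $\nu=\log m$, $\kappa=\lceil(1+\gamma)\log G\rceil$, $\alpha=\gamma/(1+\gamma)$ and $\xi=\delta/5$, and truncate its output to $\log G$ bits. This gives a bipartite multigraph between columns and groups, in which every column has degree $\Delta=\tilde O(1)$. With $K=2^\kappa\le2G^{1+\gamma}$, we have:
$$\text{any }K\text{ columns are together adjacent to all but at most }\delta G/5\text{ groups.}\tag{2}$$

Call a group *light* if its degree is at most $4m\Delta/(\delta G)$. At most $\delta G/4$ groups are not light. An entry of the matrix is *active* if the group of its row is light and adjacent to its column. All other entries are zero. Each row has $\tilde O(m/W)$ active entries, and each column has at most $\Delta\Lambda$.

Take the expander with left vertex set $[N]\times[m]$ and $K_1=2N\Delta\Lambda$. Let its right vertices index the coordinates of $y$, so that $R=\tilde O(W^{1+\gamma})$. Define each active entry as the sum of the coordinates of $y$ at the ends of its $D_1$ edges. This gives (a).

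Since $\frac34>\frac12$, every nonempty set of at most $K_1$ left vertices sends exactly one edge to some right vertex. Hence any $K_1$ of the active forms are linearly independent. For uniformly random $y$, the active entries of any $2N$ columns are therefore independent uniform bits.

Say that $H\in\mathbb F_2^{g\times N}$ *tests* column $i$ if $i$ is adjacent to a light group on whose coordinates $H$ has rank $g$. In this case $HA(y)_i$ is uniform in $\mathbb F_2^g$. The probability that some $H$ annihilates $2N$ columns that it tests is thus at most
$$2^{gN}\cdot m^{2N}\cdot2^{-2gN}=2^{-N}.$$
Choose $y^*$ for which this does not happen, and put $t=2N+K$.

Suppose that a set $U$ of $t$ columns of $A(y^*)$ has rank at most $N-r$. Its left kernel has dimension at least $r$. So there is a set $J$ of $r$ rows such that every vector in $\mathbb F_2^J$ extends to a kernel vector. Call a group *rich* if it contains at least $g$ rows of $J$. The other groups together contain at most $gG\le r/2$ rows of $J$. Hence at least $r/(2\Lambda)=\delta G/2$ groups are rich, and at least $\delta G/4$ are both rich and light.

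By prescribing values on $J$, choose $g$ kernel vectors that form the rows of a matrix $H$ with a $g\times g$ identity submatrix in every rich group. By (2), fewer than $K$ columns are adjacent to no rich light group. So $H$ tests at least $2N$ columns of $U$ and annihilates all of them. This contradicts the choice of $y^*$. □

Our program $I_\Phi$ has binary variables $y\in\{0,1\}^R$, $u\in\{0,1\}^N$ and $x\in\{0,1\}^m$, so $n=R+N+m=(1+o(1))m$. They determine the vector
$$z=u+A(y)\,x\in\mathbb F_2^N,$$
and hence a table. By Lemma 15(a), the expression for each coordinate of $z$ involves $\tilde O(m/W)$ binary variables.

For a set $X$ of at most four cells, let $V_X$ be the set of variables involved in the coordinates of $X$. Build a polynomial size circuit of NOT and AND gates, with inputs $V_X$, that outputs 1 exactly if $X$ is a conflict. Give each gate a continuous variable $o$. Impose $o=1-p$ for a NOT gate with input $p$, and
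$$o\ge0,\qquad o\le p,\qquad o\le p',\qquad o\ge p+p'-1$$
for an AND gate with inputs $p,p'$. These constraints have a solution in $[0,1]$ for all inputs in $[0,1]$, and they force the correct values on binary inputs.

Finally, add a continuous variable $d_v$ for each binary variable $v$. With $o_X$ denoting the output of the circuit for $X$, impose
$$0\le d_v\le v,\qquad d_v\le1-v,\qquad o_X\le2\sum_{v\in V_X}d_v .$$

A restriction is now infeasible exactly if, for some $X$, it fixes all of $V_X$ and makes $X$ a conflict. In that case the constraints force both $o_X=1$ and $o_X\le0$. Otherwise we obtain a solution by setting all free variables to $\frac12$ and putting $d_v=\min\{v,1-v\}$. In particular, $I_\Phi$ is infeasible by Lemma 4(a). It is computable in polynomial time.

*Proof (of Theorem 13).* If $a+b<1$, apply Theorem 9 with $s=\lceil n^a\rceil$. For large $n$ we have $s\le n/100$ and $n/(600s)-5\ge n^b$. For bounded $n$, the value $\mathcal T$ is computable in polynomial time.

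Now let $a+b>1$. Membership in PSPACE follows from Section 2.1. If $\Phi$ is false, Lemma 4(b) gives a proof for $I_\Phi$ of depth
$$k(k+1)\cdot3\ell\cdot\tilde O(m/W)=\tilde O\big(n^{2/C+1-\beta}\big),$$
which is at most $n^a-1$ for large $k$. Thus $\mathcal T(I_\Phi)\le2^{n^a}$.

Suppose that $\Phi$ is true. At branchings on $y$, the adversary follows the vector $y^*$ of Lemma 15. The reduction itself never needs to find $y^*$.

Identify the variables $u,x$ with the columns of $[\,\mathrm{Id}\mid A(y^*)\,]$, and let $F$ be the set of those that are free. Let $Z$ be the set of values of $u+A(y^*)x$ over all completions of the current restriction. This is a translate of the span of $F$, and initially $Z=\mathbb F_2^N$. At a branching on a variable in $F$, there are two cases.

1. If deleting its column preserves the span, then both children have the same set $Z$. The adversary makes an offer.
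2. Otherwise, choose $\lambda$ orthogonal to the other columns in $F$ but not to this one. The two children correspond to the two sets $Z\cap\{\lambda^\top z=0\}$ and $Z\cap\{\lambda^\top z=1\}$. The adversary puts the query $\lambda$ to the strategy of Lemma 14 and selects the child that matches the answer.

Thus $Z$ is always the set of vectors consistent with the answers, and the number of queries is $N-\operatorname{rank}F$.

As long as $|F|\ge N+t$, the set $F$ contains $t$ columns of $A(y^*)$, so fewer than $r$ queries have been made. If all of some $V_X$ is fixed, then the coordinates of $X$ are constant on $Z$, and $X$ is not a conflict by Lemma 14. Hence the current node is feasible.

The walk therefore continues until $|F|=N+t$. By then $m-t$ of the variables $u,x$ have been branched on, and the number of offers is at least
$$m-t-r=n-\tilde O(W^{1+\gamma})\ge n-n^b.$$
Lemma 1 gives $\mathcal T(I_\Phi)\ge2^{n-n^b}$. □

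**Remark 16.** For $a+b<1$ the problem of Theorem 13 is still not solvable in polynomial time unless P = NP, by the argument of [7, Remark 4]. Take the constraints $(Q_\varphi)$ of an arbitrary CNF $\varphi$ with $h$ variables. On $n-h$ further binary variables $v$, impose $0\le d_v\le\min\{v,1-v\}$ and $\sum_v d_v\ge\frac12$. If $\varphi$ is unsatisfiable, then $\mathcal T<2^{h+1}$. Otherwise $\mathcal T\ge2^{n-h}$. It suffices to choose $n$ with $h+1\le n^{\min\{a,b\}}$.

## 6 Outlook

Three questions remain open here. First, the hardness in Theorem 13 uses continuous variables. For pure binary programs we have Theorems 3 and 9, but we do not know whether the threshold is also $a+b=1$. Second, the boundary case $a+b=1$ is not settled in either model. Third, the clauses in Theorem 3 have logarithmic width, and it would be interesting to obtain the same gap with a width that depends only on $\varepsilon$.

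## References

1. Alon, N., Bruck, J., Naor, J., Naor, M., Roth, R.M.: Construction of asymptotically good low-rate error-correcting codes through pseudo-random graphs. IEEE Transactions on Information Theory **38**(2), 509–516 (1992)
2. Atserias, A., Müller, M.: Automating resolution is NP-hard. Journal of the ACM **67**(5) (2020)
3. Beame, P., Pitassi, T.: Simplified and improved resolution lower bounds. In: FOCS 1996, pp. 274–282
4. Bonacina, I., Talebanfard, N.: Strong ETH and resolution via games and the multiplicity of strategies. Algorithmica **79**, 29–41 (2017)
5. Chan, S.M., Lauria, M., Nordström, J., Vinyals, M.: Hardness of approximation in PSPACE and separation results for pebble games. In: FOCS 2015. Full version: arXiv:2305.19104
6. Chattopadhyay, A., Mande, N.S., Sanyal, S., Sherif, S.: Lifting to parity decision trees via stifling. In: ITCS 2023. arXiv:2211.17214
7. Gläser, M., Pfetsch, M.E.: On the complexity of finding shortest variable disjunction branch-and-bound proofs. In: IPCO 2022
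8. Gläser, M., Pfetsch, M.E.: On computing small variable disjunction branch-and-bound trees. Mathematical Programming **206**, 145–173 (2024)
9. Guruswami, V., Umans, C., Vadhan, S.: Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. Journal of the ACM **56**(4), Article 20 (2009)
10. Håstad, J.: Almost optimal lower bounds for small depth circuits. In: STOC 1986, pp. 6–20
11. Håstad, J.: On the correlation of parity and small-depth circuits. SIAM Journal on Computing **43**(5), 1699–1708 (2014)
12. Hertel, A., Urquhart, A.: Game characterizations and the PSPACE-completeness of tree resolution space. In: CSL 2007
13. Hoory, S., Linial, N., Wigderson, A.: Expander graphs and their applications. Bulletin of the AMS **43**(4), 439–561 (2006)
14. Liberatore, P.: Complexity results on DPLL and resolution. ACM Transactions on Computational Logic **7**(1) (2006). arXiv:cs/0209032
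15. Pudlák, P., Impagliazzo, R.: A lower bound for DLL algorithms for k-SAT. In: SODA 2000, pp. 128–136
16. Razborov, A.A.: Bounded arithmetic and lower bounds in Boolean complexity. In: Feasible Mathematics II, pp. 344–386. Birkhäuser (1995)
17. Riis, S.: A complexity gap for tree resolution. Computational Complexity **10**(3), 179–209 (2001)
18. Siegel, A.: On universal classes of extremely random constant-time hash functions. SIAM Journal on Computing **33**(3), 505–543 (2004)
19. Stockmeyer, L.: On approximation algorithms for #P. SIAM Journal on Computing **14**(4), 849–861 (1985)
20. Stockmeyer, L.J., Meyer, A.R.: Word problems requiring exponential time. In: STOC 1973, pp. 1–9
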